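# Line-search SQP algorithms in the presence of singular constraint Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract:** Line-search SQP algorithms can fail when the constraint Jacobian becomes singular. It is shown that no stepsize rule can prevent this. With two or more constraints, there is an open set of smooth problems, free of infeasible stationary points, on which no steps along solutions of the linearized constraints approach feasibility from any starting point outside a paraboloid.

A modified algorithm is then proposed. It performs $s$ conjugate gradient iterations per step and accesses the Jacobian only through the reduction operators of optimal control. With uniformly positive definite and bounded model matrices and bounded iterates, all its limit points are stationary for the squared norm of the constraints, provided $s$ exceeds the corank of the state Jacobian at these points. For $n$ variables and $m>\sqrt n$ constraints, the algorithm has this property for generic constraints and every starting point if and only if $s>\sqrt n$. For generic feasibility problems of any dimension, two iterations suffice almost surely if the iterates receive a small Gaussian perturbation and stay in a given ball. One iteration does not.

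**Key-words:** Corank – equality constraint – global convergence – line-search – Newton's method – sequential quadratic programming – singular Jacobian – transversality – truncated conjugate gradient algorithm.

## 1 Introduction

This paper deals with the behavior of line-search algorithms on the problem

$$\begin{array}{rl}\text{minimize}& f(x)\\ \text{subject to}& c(x)=0,\end{array}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and $m\le n$, when the Jacobian $A(x):=c'(x)$ may lose rank. We call $x$ *critical* if $A(x)^\top c(x)=0$, that is, if it is feasible or stationary for $\|c\|$. Trust region (TR) algorithms can guarantee that all their limit points are critical [5].

In optimal control problems (OCPs), $x=(y,u)$ consists of $m$ state variables and $n-m$ control variables, and $A=(B\ \ N)$ with $B$ square. The user typically has efficient solvers for $B$ and $B^\top$, which give products with

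$$A^-=\begin{pmatrix}B^{-1}\\0\end{pmatrix},\qquad Z^-=\begin{pmatrix}-B^{-1}N\\ I\end{pmatrix}\tag{1.2}$$

and with their transposes. Chauvier, Fuduli, and Gilbert [8] built a truncated SQP algorithm on these operators and proved its convergence when they remain bounded. They noted that its limit points need not be critical, traced its three failures on the CUTE collection to overlong restoration steps, and left singular Jacobians for future work. Two questions arise. Can a better line-search recover the TR guarantee? If not, can the operators (1.2) recover it, and with how many solves?

The first question goes back to Powell [16], who gave a system on which Newton's method with exact line-search converges to a noncritical point. Byrd, Marazzi, and Nocedal [6] analyzed such failures through the interaction between the direction and the merit function. These results concern line-searches that decrease a merit function. The example of Wächter and Biegler [19] does not depend on the merit function, but it rests on the bounds that an interior point method must respect. For equations alone, the continuous Newton method is known to have trajectories that miss the solutions [2, 3], but a long discrete step may leave such a trajectory.

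Regarding the second question, line-search algorithms that tolerate rank deficiency do exist [4, 9]. They solve an auxiliary problem in a bounded region, using $A$ and $A^\top$. Deflation is also a classical way of solving linear systems near turning points [7]. We do not know of a convergence result for a method that applies only the operators (1.2), a fixed number of times per iteration, when these are unbounded. For the complexity theory of the uniformly regular case, see [15, 21].

Our results are as follows.

- *No stepsize rule works* (Theorem 2.1). For $n\ge m\ge2$, there is an open set of constraints, all of whose critical points are regular feasible points, on which steps along solutions of the linearized constraints never approach feasibility from outside a paraboloid. The stepsizes and tangent components are arbitrary. The result extends to inexact solutions with a prescribed forcing term $\eta<1$ and nonnegative stepsizes.
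- *The operators (1.2) suffice* (Theorem 3.3). We relax the linearized constraints and perform $s$ conjugate gradient (CG) iterations on a positive definite model. If the iterates are bounded and $s$ exceeds the corank of $B$ at their limit points, these points are critical.
- *The generic threshold of this algorithm is $\sqrt n$* (Theorem 4.1). If $s>\sqrt n$, the conclusion holds for an open dense set of constraints. If $s\le\sqrt n<m$, it fails for an open set of constraints and suitable starting points.
- *Almost surely, two iterations are enough* (Theorem 4.2). This holds in every dimension for $f=0$ and generic $c$, when the iterates receive a small unbiased perturbation and stay in a given ball. The same perturbation does not rescue the case $s=1$, which is the damped Newton method (Proposition 4.4).

Section 2 examines the Newton direction. Section 3 states the new algorithm and proves its global convergence. Section 4 determines how many inner iterations it needs.

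### Notation

Norms are Euclidean or spectral, and $e_1$ is the first vector of the canonical basis. For a vector $v$, we write $v=(v_1,\bar v)$. Spaces of $C^\infty$ maps carry the Whitney topology [13], and a property is *generic* if it holds on a countable intersection of open dense sets. Exact arithmetic is assumed.

## 2 The Newton direction

We consider sequences of the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \|c(x_k)+A(x_k)d_k\|\le\eta\,\|c(x_k)\|,\tag{2.3}$$

where $\eta\in[0,1[$. With $\eta=0$, this covers the damped Newton method and line-search SQP algorithms, including Algorithm TSQP of [8], whatever the objective and the Hessian approximation. With $\eta>0$, it covers their inexact versions (see [10]). It does not cover arc-searches or separate feasibility phases.

### 2.1 A convex barrier

Where $c\neq0$, define

$$\theta(x):=c(x)/\|c(x)\|.$$

If $A(x)d=-c(x)$, then $\theta'(x)d=0$. This is the classical first integral of the continuous Newton method [2, 18]. We use it as follows: if some function of $\theta(x)$ is convex in $x$, then no step along $d$, of any length or sign, can decrease that function.

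This happens on very simple problems. For $n\ge2$, describe the intersection of two unit spheres by

$$c_1(x)=\|x\|^4-1,\qquad c_2(x)=\|x-e_1\|^2-1 .$$

The Jacobian is surjective off the first axis, and

$$\frac{c_1(x)}{c_2(x)}=\|x\|^2+2e_1^\top x+\frac{4(e_1^\top x)^2-1}{\|x\|^2-2e_1^\top x}.$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $]-\infty,0]$ and to $1$ on $[1,\infty[$. Let $\Psi$ be the right-hand side above, with its last term multiplied by $\chi(\|x\|/\rho-1)$. The Hessian of this product is $O(\rho^{-2})$, so that $\Psi$ is convex and coercive for large $\rho$.

Outside the ball of radius $2\rho$, one has $\Psi=c_1/c_2$, hence $\Psi'(x)d=0$ and $\Psi(x+\alpha d)\ge\Psi(x)$ for all real $\alpha$. Therefore, from *every* sufficiently remote starting point, no sequence (2.3) with $\eta=0$ ever enters that ball.

### 2.2 Failure of every stepsize rule

The next theorem shows that this obstruction is stable under perturbations, survives inexactness, and can occur when $\|c\|$ has no spurious stationary point. Define

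$$\psi(x):=\|\bar y\|^2+\|u\|^2-y_1 .$$

The set $\{\psi<5\}$ is the inside of a paraboloid and fills a vanishing fraction of a large ball.

**Theorem 2.1** *Let $n\ge m\ge2$ and $\eta\in[0,1[$. There is a nonempty open set of maps $c\in C^\infty(\mathbb R^n,\mathbb R^m)$ with the following properties.*

*(i) One has $\|B^\top c\|\ge\frac12\|c\|$ everywhere. The feasible set is nonempty and $B$ is nonsingular on it.*

*(ii) Every sequence (2.3) with $\psi(x_0)\ge5$ and $\alpha_k\ge0$ satisfies $\|c(x_k)\|>1$ for all $k$. If $\eta=0$, this holds for arbitrary real $\alpha_k$.*

PROOF. We first construct one map $c^0$. Let $p:=y-\|u\|^2e_1$, so that $\psi=\|\bar p\|^2-p_1\le\|p\|^2+\|p\|$. Set

$$\gamma:=\frac{2\eta}{1-\eta},\qquad w:=p-2\chi(\psi-1)\|p\|e_1 .$$

For $v\in\mathbb R^m$, write $[v]:=v_1+\mathrm iv_2\in\mathbb C$.

Where $\psi>0$, the vector $p$ is not a nonnegative multiple of $e_1$, so that $p\ne0$ and $w\ne0$. Where $\psi\ge2$, one has $w_1\le-\|p\|$ and $\|\bar w\|\le\|p\|$. There, $|[w]|\ge\|w\|/\sqrt2$ and $[w]$ has a smooth argument.

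Let $R(\vartheta)$ rotate the first two coordinates by the angle $\vartheta$. Define $c^0:=p$ on $\{\psi\le1\}$ and, on $\{\psi>0\}$,

$$c^0:=\frac{\|p\|}{\|w\|}\,R(\vartheta)w,\qquad \vartheta:=\chi(\psi-2)\big(\psi+\gamma\log\|p\|-\arg[w]\big).$$

The two definitions agree where both apply, so that $c^0$ is smooth. Since $\|c^0\|=\|p\|$, one has $(\partial_yc^0)^\top c^0=p$. On $\{\psi\ge3\}$, one has $\|p\|>1$ and

$$\arg[c^0]-\gamma\log\|c^0\|=\psi\pmod{2\pi}.\tag{2.4}$$

For $c$ close to $c^0$, put

$$\Psi:=\psi+\chi(\psi-3)\left(\arg\frac{[c]}{[c^0]}-\gamma\log\frac{\|c\|}{\|c^0\|}\right),$$

with the principal value of the argument. Consider the following conditions:

- $\|B-I\|<\frac12$ on $\{\psi\le1\}$, and $\|B^\top c\|>\frac12\|c\|$ on $\{\psi\ge1\}$;
- $\|c\|>1$, $|[c]|>\frac12\|c\|$, and $\mathrm{Re}([c]/[c^0])>0$ on $\{\psi\ge3\}$;
- $|\Psi-\psi|<\frac12$, and $\nabla^2\Psi+\nabla\Psi\nabla\Psi^\top$ is positive definite, on $\mathbb R^n$.

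They hold for $c^0$. For the last one, note that $\Psi=\psi$, that $\nabla^2\psi$ is positive semi-definite with null space $\mathbb Re_1$, and that $\psi'e_1=-1$. Being strict inequalities on the 2-jet of $c$ over closed sets, these conditions define an open set of maps.

Take $c$ in this set. The first condition gives the inequality in (i) and the nonsingularity of $B$ at feasible points. If $c$ had no zero, $\|c\|$ would be a smooth nonnegative function with gradient norm at least $\frac12$, which is impossible. This proves (i).

The third condition makes $\exp\Psi$ convex. On $\{\psi>4\}$, (2.4) shows that $\Psi$ is locally a branch of $\arg[c]-\gamma\log\|c\|$. If $Ad=-c+r$ there, with $\|r\|\le\eta\|c\|$, then

$$\Psi'd=\mathrm{Im}\frac{[r]}{[c]}+\gamma-\gamma\frac{c^\top r}{\|c\|^2}\ge\gamma(1-\eta)-2\eta=0,$$

with equality if $\eta=0$. By convexity, $\psi(x_k)>4$ implies $\Psi(x_{k+1})\ge\Psi(x_k)$. Since $\Psi(x_0)>\frac92$, induction gives $\Psi(x_k)>\frac92$ and $\psi(x_k)>4$ for all $k$. Hence $\|c(x_k)\|>1$. $\square$

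The failure is not due to a lack of Newton directions. By Thom's transversality theorem [13], $B$ is nonsingular almost everywhere for generic maps in this open set. Observe also that $\|c^0(x)\|=\|x\|$ when $n=m$, so that one steepest descent step on $\frac12\|c^0\|^2$ solves that problem.

### 2.3 Infeasible minimizers

The same invariant shows that the TR guarantee also fails near ordinary infeasible minimizers of $\|c\|$.

**Proposition 2.2** *Suppose that $c$ is $C^2$, that $x_*$ is an infeasible critical point at which the Hessian of $\|c\|$ is positive definite, and that $A(x_*)$ has rank $j\ge1$. Let $\omega>0$ and let $U$ be a small closed ball centered at $x_*$. Consider the sequences (2.3) with $\eta=0$ that stay in $U$ and satisfy*

$$\alpha_k\ge0,\qquad\|c(x_{k+1})\|\le(1-\omega\alpha_k)\|c(x_k)\|.$$

*In the ball of center $x_*$ and radius $\rho$, the starting points of those having a critical limit point lie in a set of relative volume $O(\rho^j)$.*

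PROOF. Choose $U$ so that $\|c\|$ is positive and strongly convex on it, with modulus $2a$. Then $x_*$ is its only critical point, and

$$\|c(x_{k+1})\|\ge(1-\alpha_k)\|c(x_k)\|+a\|x_{k+1}-x_k\|^2 .$$

With the decrease condition, this gives $a\omega\|x_{k+1}-x_k\|^2\le\|c(x_k)\|-\|c(x_{k+1})\|$. Therefore $\sum_k\|x_{k+1}-x_k\|^2=O(\rho^2)$.

Since $\theta'(x_k)d_k=0$, it follows that $\theta(x_k)-\theta(x_0)=O(\rho^2)$, uniformly in $k$. Now $\theta'(x_*)=A(x_*)/\|c(x_*)\|$. Hence $x_*$ can be a limit point only if $A(x_*)(x_0-x_*)=O(\rho^2)$. $\square$

## 3 The algorithm and its global convergence

Section 2 shows that the algorithm must be free to change the direction of the residual. We therefore treat the linearized change in the constraints as $m$ additional control variables, and let the CG iterations determine them.

### 3.1 System reduction

Let $B(x)$ be nonsingular and set $\tau:=\|c(x)\|$. We look for a direction

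$$d=T\xi,\qquad T:=\big(\sqrt\tau A^-\ \ Z^-\big),\qquad\xi=(e,w)\in\mathbb R^m\times\mathbb R^{n-m}.$$

Then $Ad=\sqrt\tau e$, and $w$ is the control part of $d$. The merit function is $\Theta_\mu:=\mu f+\|c\|$, with $\mu\in\,]0,1]$.

Fix $\nu\in\,]0,1]$ and a symmetric matrix $M$ with eigenvalues in $[\nu,1/\nu]$. The reduced model is $h^\top\xi+\frac12\xi^\top G\xi$, where

$$h:=\mu T^\top\nabla f+\begin{pmatrix}c/\sqrt\tau\\0\end{pmatrix},\qquad G:=\Pi+T^\top MT,\qquad\Pi:=\begin{pmatrix}I_m&0\\0&0\end{pmatrix},\tag{3.5}$$

and $c/\sqrt\tau:=0$ if $\tau=0$. One has

$$\xi^\top G\xi=\|e\|^2+d^\top Md\ge\nu\|\xi\|^2 .$$

The model itself is not new. Its exact minimizer gives a Levenberg–Marquardt step when $f=0$ (see [21]) and is related to the stabilized SQP step [20] in general. When $\tau=0$, it gives the reduced system of [8]. What matters here is that the model is minimized in the variables $\xi$, in which only the operators (1.2) intervene.

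### 3.2 Conjugate gradient iterations

Perform $s$ CG iterations on $G\xi=-h$, starting from $0$ and stopping earlier only at the exact solution. Each iteration costs one solve with $B$ and one with $B^\top$. The result $\xi$ minimizes the model on the Krylov space $\mathcal K_s(G,h):=\mathrm{span}\{h,\dots,G^{s-1}h\}$. The model decrease is

$$\Delta:=-\tfrac12h^\top\xi=\tfrac12\big(\|e\|^2+d^\top Md\big).\tag{3.6}$$

The same quantities for the exact solution are denoted by $\xi^*$, $e^*$, $d^*$, and $\Delta^*$. For $f=0$ and $s=1$, the direction $d$ is a positive multiple of the Newton restoration step $-A^-c$.

The next proposition uses the classical fact that CG eliminates isolated large eigenvalues [1].

**Proposition 3.1** *Let $\beta_s$ be the $s$th largest singular value of $B^{-1}$, with $\beta_s:=0$ if $s>m$. Let $K:=1+(\sqrt\tau+\|N\|)\beta_s$. Then*

$$\Delta\ge\frac{\nu^2}{\nu+K^2}\,\Delta^*.$$

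PROOF. We may suppose $s\le n$. Let $\lambda_1\ge\dots\ge\lambda_n\ge\nu$ be the eigenvalues of $G$. The state block of $T$ is $B^{-1}(\sqrt\tau I\ \ -N)$, and its control block has norm at most one. By Weyl's inequalities, the $s$th singular value of $T$ is at most $K$, and $\lambda_s\le1+K^2/\nu$.

The polynomial $\prod_{i\le s}(1-t/\lambda_i)$ takes values in $[0,1-\nu/\lambda_s]$ on the spectrum of $G$. The minimization property of CG then gives $\Delta^*-\Delta\le(1-\nu/\lambda_s)^2\Delta^*$. Hence $\Delta\ge(\nu/\lambda_s)\Delta^*$. $\square$

### 3.3 Global convergence

ALGORITHM RSQP (Relaxed truncated SQP):

1. *Initialization.* Choose $x_0$ with $B(x_0)$ nonsingular, $s\ge1$, $\nu\in\,]0,1]$, and $\omega\in\,]0,1[$. Set $\mu_0=1$.
2. For $k=0,1,\dots$ do the following:

   2.1. *Step computation.* Choose a symmetric $M_k$ with eigenvalues in $[\nu,1/\nu]$. Compute $d_k$ and $\Delta_k$ as in section 3.2.

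   2.2. *Stopping test.* Stop if $\Delta_k=0$ and $\tau_k=0$.

   2.3. *Line-search.* If $\Delta_k=0$, set $\alpha_k=1$. Otherwise, let $\alpha_k$ be the first $\alpha$ in $1,\frac12,\frac14,\dots$ such that $\Theta_{\mu_k}(x_k+\alpha d_k)<\Theta_{\mu_k}(x_k)-\omega\alpha\Delta_k$.

   2.4. *New iterate.* Take any $x_{k+1}$ with $B(x_{k+1})$ nonsingular and $\Theta_{\mu_k}(x_{k+1})\le\Theta_{\mu_k}(x_k)-\omega\alpha_k\Delta_k$. The default is $x_k+\alpha_kd_k$.

   2.5. *Penalty parameter.* Set $\mu_{k+1}=\mu_k/2$ if $\Delta_k<\mu_k\tau_k$, and $\mu_{k+1}=\mu_k$ otherwise.

If the algorithm stops, $x_k$ is a stationary point of (1.1). Step 2.4 can always be carried out when $B$ is nonsingular on a dense set, since the inequality in Step 2.3 is strict. It also allows one to take a step computed as in [8] from an indefinite Hessian, whenever that step passes the test.

**Assumptions 3.2** (i) The functions $f$ and $c$ have locally Lipschitz derivatives. (ii) The sequence $\{x_k\}$ is infinite and bounded. (iii) At each of its limit points, the corank of $B$ is less than $s$.

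No bound on $A^-$, $Z^-$, or the multipliers is assumed.

**Theorem 3.3** *Under Assumptions 3.2, $A(x_k)^\top c(x_k)\to0$. Furthermore, one of the following situations occurs.*

*(a) The sequence $\{\mu_k\}$ is eventually constant, and there are multipliers $\lambda_k$ such that*

$$\sum_k\big(\|c(x_k)\|+\|\nabla f(x_k)+A(x_k)^\top\lambda_k\|^2\big)<\infty .$$

*(b) The sequence $\{\mu_k\}$ tends to $0$, and some limit point is either an infeasible critical point or a feasible point at which $A$ is not surjective.*

PROOF. Minimizing the model separately in $e$ and $d$ gives $\Delta^*\le\tau/2+\|\nabla f\|^2/(2\nu)$. By (3.6), $\{d_k\}$ is bounded. Let $L$ be the sum of the Lipschitz constants of $\nabla f$ and $A$ on a ball containing all the segments $[x_k,x_k+d_k]$, and let $\Lambda:=\max(1,L/\nu)$.

The inequality $\|v\|\le(\|v\|^2+\tau^2)/(2\tau)$ yields

$$\|c+\alpha Ad\|\le\tau+\alpha\,c^\top e/\sqrt\tau+\tfrac12\alpha^2\|e\|^2,$$

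which also holds when $\tau=0$. With (3.6), we obtain for $\alpha\in[0,1]$

$$\Theta_\mu(x+\alpha d)\le\Theta_\mu(x)-2\alpha\Delta+\alpha^2\Lambda\Delta.\tag{3.7}$$

Hence $\alpha_k\ge1/(2\Lambda)$. The nonnegative quantity $\mu_k(f(x_k)-\inf_jf(x_j))+\tau_k$ decreases by at least $\omega\alpha_k\Delta_k$ at each iteration, so that $\sum\Delta_k<\infty$. By Assumption 3.2 (iii), $\beta_s$ is bounded along the iterates. Proposition 3.1 then gives a constant $C$ such that

$$\|e_k^*\|^2+\|d_k^*\|^2\le C\Delta_k.\tag{3.8}$$

Let $v:=\mu\nabla f+Md^*$ and $\hat\lambda:=-A^{-\top}v$. The two blocks of $G\xi^*+h=0$ give $\tau\hat\lambda=c+\sqrt\tau e^*$ and $Z^{-\top}v=0$. The latter means that $v$ is in the range of $A^\top$. Therefore

$$v+A^\top\hat\lambda=0,\qquad A^\top c=-\tau v-\sqrt\tau A^\top e^*.\tag{3.9}$$

If $\mu_k=\mu$ for large $k$, then $\tau_k\le\Delta_k/\mu$ for these indices. Situation (a) follows from (3.8) and (3.9), with $\lambda_k=\hat\lambda_k/\mu$. In particular $c(x_k)\to0$.

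Otherwise $\mu_k\to0$. Then $v_k\to0$, and (3.9) shows that $A(x_k)^\top c(x_k)\to0$. At the iterations where $\mu_k$ is halved, $\tau_k>0$ and $\|e_k^*\|^2\le C\mu_k\tau_k$. By (3.9), $A(x_k)^\top\theta(x_k)\to0$ along these iterations. The Jacobian is thus not surjective at their limit points, which gives (b). $\square$

The corank is often limited by the structure of the problem. For example, a tridiagonal $B$ with nonzero subdiagonal entries has corank at most one, and $s=2$ is then sufficient whatever $m$ is.

## 4 The number of inner iterations

In this section, $c$ is $C^\infty$ and $m\ge2$. The *basic version* of Algorithm RSQP is the one with $f=0$, $M_k=I$, $\nu=1$, and the default choice in Step 2.4. For $\tau>0$, we set

$$P(x):=\begin{pmatrix}B/\sqrt\tau&N/\sqrt\tau\\0&I\end{pmatrix}.$$

This matrix is smooth even where $B$ is singular, and equals $T^{-1}$ elsewhere.

### 4.1 Convergence from every starting point

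**Theorem 4.1** *(i) If $s>\sqrt n$, there is an open dense set of maps $c$ for which, whatever the smooth objective $f$, every bounded sequence generated by Algorithm RSQP has only critical limit points.*

*(ii) If $s\le\sqrt n<m$, there is a nonempty open set of maps $c$ for each of which the basic version converges to a noncritical point from some starting point.*

PROOF. The square matrices of corank $r$ form a manifold of codimension $r^2$, and those of corank at least $s$ form a closed set. If $s^2>n$, Thom's transversality theorem [13] shows that $B$ avoids this set for an open dense set of maps $c$. Theorem 3.3 then gives (i). The proof of (ii) has three steps.

*Step 1: a family of problems.* Since $s<m$, we can choose a unit vector $(b,b')\in\mathbb R^s\times\mathbb R^{m-s}$ such that $b$ has no zero component and $b'\ne0$. Let $h_0:=(b,b',0)\in\mathbb R^n$.

Let $S$ be a nonsingular matrix of order $s$ such that $b$ is a cyclic vector of $SS^\top$. Put $G_S:=\mathrm{diag}((SS^\top)^{-1},0)$, of order $n$. The matrix

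$$\big(h_0^\top G_S^{\,i+j+1}h_0\big)_{0\le i,j<s}\tag{4.10}$$

is positive definite. Hence $h_0^\top\xi+\frac12\xi^\top G_S\xi$ has a unique minimizer $\xi_S$ on $\mathcal K_s(G_S,h_0)$, which depends smoothly on $S$.

Let $D_0(S):=(S^{-1}\ \ 0)\,\xi_S$. This vector is nonzero, since $\|D_0(S)\|^2=-h_0^\top\xi_S>0$. For $t>0$ and $R$ orthogonal,

$$D_0(tSR)=tR^\top D_0(S).\tag{4.11}$$

Starting from $\mathrm{diag}(1,\dots,s)$, we can thus find an arbitrarily small $S_*$ such that $D_0(S_*)=-\kappa e_1$ with $\kappa\in\,]0,1[$. For $v\in\mathbb R^s$, define

$$Q(v):=S_*\begin{pmatrix}\frac12(v_1^2-\|\bar v\|^2)\\ v_1\bar v\end{pmatrix}.$$

For $p\perp e_1$, one has $Q'(e_1+p)=S_*(I+pe_1^\top-e_1p^\top)$. The last factor is a rotation up to $O(\|p\|^2)$. By (4.11),

$$D_0\big(Q'(e_1+p)\big)=-\kappa(e_1-p)+O(\|p\|^2).\tag{4.12}$$

Write $x=(v,z)\in\mathbb R^s\times\mathbb R^{n-s}$. The linear map $v\mapsto Q'(v)$ is injective, since $Q'(v)e_1=S_*v$. As $n-s\ge s^2-s$, there is a linear map $z\mapsto F(z)$ such that $(v,z)\mapsto Q'(v)+F(z)$ is onto the matrices of order $s$. Set

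$$c^0(v,z):=\big(b+Q(v)+F(z)v,\ \ b'+(z_1,\dots,z_{m-s})\big).$$

We take $S_*$ and $F$ so small that $\|(c^0)''\|<1$.

For $c^0$, the origin is noncritical and $B(0)=\mathrm{diag}(0,I_{m-s})$. The Schur complement of the last block of $B$ is $Q'(v)+F(z)$, which is a submersion. Therefore every $c$ that is $C^2$-close to $c^0$ on the unit ball has a noncritical point $x_*$, close to $0$, at which $B$ has corank $s$. For short steps near $x_*$, (3.7) holds with $\Lambda=1$, so that the unit stepsize is accepted.

*Step 2: rescaling the iteration.* Let $(V\ \ W)$ be an orthogonal matrix close to $I$, such that the $s$ columns of $V$ span the null space of $P(x_*)$. We use the coordinates

$$x=x_*+\delta Va+\delta^2W\zeta,\qquad a\in\mathbb R^s,\quad a_1=1,\quad\zeta\in\mathbb R^{n-s}.$$

Since $P(x_*)V=0$, the matrix $\widetilde P:=P(x)\,(V/\delta\ \ W)$ extends smoothly to $\delta=0$. Its value there does not depend on $\zeta$. For $c^0$, this value is $\mathrm{diag}(Q'(a),I)$. Hence $\widetilde P$ is nonsingular for $a$ close to $e_1$ and $\delta$ small, and

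$$\widehat G:=\delta^2G=\delta^2\Pi+\widetilde P^{-\top}\mathrm{diag}(I_s,\delta^2I)\,\widetilde P^{-1}$$

also extends smoothly.

The CG iterate is $\delta^2\hat\xi$, where $\hat\xi$ minimizes $h^\top\xi+\frac12\xi^\top\widehat G\xi$ on $\mathcal K_s(\widehat G,h)$. The matrix of this $s$-dimensional problem is close to (4.10) with $S=S_*$, so that $\hat\xi$ is smooth. Write $\widetilde P^{-1}\hat\xi=(D,E)\in\mathbb R^s\times\mathbb R^{n-s}$. Then $d=\delta VD+\delta^2WE$. With $\lambda:=1+D_1$, the iteration becomes the smooth map

$$(\delta,a,\zeta)\mapsto\left(\lambda\delta,\ \frac{a+D}{\lambda},\ \frac{\zeta+E}{\lambda^2}\right).\tag{4.13}$$

At $\delta=0$, the vectors $D$ and $E$ do not depend on $\zeta$. They are smooth functions of $a$, of $(V\ \ W)$, and of the 2-jet of $c$ at $x_*$. For $c^0$, one has $D=D_0(Q'(a))$.

*Step 3: a stable curve.* Consider the second component of (4.13) at $\delta=0$. For $c^0$, (4.12) shows that it has the fixed point $e_1$, with derivative $\frac{1+\kappa}{1-\kappa}I$, and that $\lambda=1-\kappa$ there. By the implicit function theorem, for $c$ close to $c^0$ it has a nearby fixed point $a_*$, at which $\lambda\in\,]0,1[$ and all the eigenvalues of its derivative have modulus greater than one. (For $s=1$, this component is absent.) The third component then has the fixed point $\zeta_*=E/(\lambda^2-1)$.

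The Jacobian of (4.13) at $(0,a_*,\zeta_*)$ is block triangular. It has the single stable eigenvalue $\lambda$, and its unstable subspace is $\{\delta=0\}$. By the stable manifold theorem for hyperbolic fixed points [17], there is a curve transversal to $\{\delta=0\}$ whose points are attracted by the fixed point.

A nearby point of this curve with $\delta>0$ generates a sequence with $\delta_k>0$ and $\delta_k\to0$. The matrices $B(x_k)$ are nonsingular, the unit stepsizes are accepted, and $x_k\to x_*$. $\square$

### 4.2 Almost sure convergence

The bad starting points just constructed lie on a curve, so one may ask whether the failure survives small perturbations of the iterates. We show that it does not, as soon as $s\ge2$.

The *perturbed version* of the algorithm is the basic version with Step 2.4 replaced by

$$\hat x_k:=x_k+\alpha_kd_k,\qquad x_{k+1}:=\hat x_k+t_kg_k,\qquad t_k^2:=\varepsilon\big(\|c(x_k)\|^2-\|c(\hat x_k)\|^2\big),$$

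where $\varepsilon>0$ and the $g_k$ are independent standard Gaussian vectors. The perturbation is never tested against the merit function, so it does not act as a random search. If $B$ is nonsingular almost everywhere, the iteration is almost surely well defined.

**Theorem 4.2** *For generic $c$, the following holds. Let $s\ge2$ and let $\Omega$ be a closed ball. If $\varepsilon>0$ is small enough, then from every $x_0$ with $B(x_0)$ nonsingular, almost surely, the perturbed version stops at a feasible point, leaves $\Omega$, or has only critical limit points.*

The proof uses the map $\Phi(x):=(c(x),u)$, whose Jacobian has the same corank as $B$. The idea is as follows. Near a noncritical point, a step moves $\Phi$ by only $O(t_k^2)$, while the perturbation has size $t_k$. Near a point of corank $r$, the $n-r$ regular components of $\Phi$ therefore behave like a diffusion with bounded drift. To reach corank $r$, they must hit a set of codimension at least $r^2-r$, and this number is at least two when $r\ge2$. The use of noise to exclude unstable limits is classical for smooth dynamics [14]. Here the iteration is singular at the points to be avoided.

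Let $\sigma(x)$ denote the second smallest singular value of $B(x)$.

**Lemma 4.3** *Let $U$ be a compact set of noncritical points and let $s\ge2$. There is a constant $C$ such that, at every $x\in U$ with $B(x)$ nonsingular, the basic version satisfies*

$$\|d\|^2+\sigma(x)^2+\|\Phi'(x)d\|\le C\Delta .$$

PROOF. With $p:=A^\top c/\tau$, one has $2\Delta^*=p^\top(I+A^\top A/\tau)^{-1}p$. This is bounded away from zero on $U$. The bounds on $\|d\|^2$ and $\sigma^2$ then follow from (3.6) and Proposition 3.1, since $\beta_s\le1/\sigma$. As $\Phi'd=(\sqrt\tau e,w)$, it remains to show that $\|\xi\|=O(\Delta)$.

Let $\pi$ be the spectral measure of $G$ with respect to $h$. It has mass $\tau$, is supported in $[1,\infty[$, and satisfies $\int t^{-1}d\pi=2\Delta^*$. Hence there are constants $K\ge1$ and $a>0$ such that $\pi([1,K])\ge a$, uniformly on $U$.

Let $\varrho_1<\dots<\varrho_j$, with $j\le s$, be the Ritz values of $G$ on $\mathcal K_s(G,h)$. Let $\pi_i$ be the squared components of $h$ along the Ritz vectors. Then

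$$2\Delta=\sum_i\pi_i/\varrho_i,\qquad\|\xi\|\le\sqrt\tau/\varrho_1 .$$

These nodes and weights form the Gauss quadrature of $\pi$, which is exact up to degree $2j-1$ [12].

Let $\bar\varrho:=\max(\varrho_1,2K)$ and $q(t):=\prod_{\varrho_i>\bar\varrho}(1-t/\varrho_i)$. This polynomial has degree less than $j$. It is at least $2^{-s}$ on $[1,K]$, and lies in $[0,1]$ at the nodes $\varrho_i\le\bar\varrho$. Therefore

$$\sum_{\varrho_i\le\bar\varrho}\pi_i\ge\int q^2\,d\pi\ge4^{-s}a .$$

Since $\bar\varrho\le2K\varrho_1$, we get $2\Delta\ge4^{-s}a/(2K\varrho_1)$, and so $\|\xi\|=O(\Delta)$. $\square$

PROOF OF THEOREM 4.2. We use two generic properties.

- (G1) The map $x\mapsto B(x)$ is transversal to each manifold of matrices of corank $r$. Its preimage $\Sigma_r$ is then empty or a manifold of codimension $r^2$.
- (G2) No fiber of $\Phi$ contains more than $n$ points at which $B$ is singular.

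Property (G1) is Thom's theorem. Property (G2) follows from its multijet version [13]: for $n+1$ distinct points, lying in one fiber and being singular is a condition of codimension at least $n^2+n+1>n(n+1)$.

Let $\varphi\ge0$ be a smooth function with bounded Hessian that equals $\|c\|^2$ on a ball containing $\Omega$ and all the points $\hat x$ issued from $\Omega$. The perturbation increases $\varphi$ by $O(t_k^2)$ in expectation. Hence, for small $\varepsilon$ and $x_k\in\Omega$,

$$\mathbb E\big[\varphi(x_{k+1})\mid x_k\big]\le\varphi(x_k)-\frac{t_k^2}{2\varepsilon}.\tag{4.14}$$

It follows that $\sum t_k^2<\infty$ almost surely on the event that the sequence is infinite and stays in $\Omega$. We argue on this event.

By the line-search, $t_k^2\ge\varepsilon\omega\alpha_k\tau_k\Delta_k$, and $\alpha_k$ is bounded away from zero by (3.7). When $x_k$ lies in a compact set of noncritical points, Lemma 4.3 thus gives

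$$\|d_k\|^2+\sigma(x_k)^2+\|\Phi'(x_k)d_k\|+\|\Phi(\hat x_k)-\Phi(x_k)\|\le Ct_k^2.\tag{4.15}$$

In particular, $B$ has corank at least two at every noncritical limit point.

*Step 1: a noncritical limit point is the limit of the whole sequence.* Let $U$ be a closed ball of noncritical points, with rational center and radius. By (4.15) and the martingale convergence theorem, almost surely $t_kg_k\to0$ and the series

$$\sum_{k:\,x_k\in U}\big(\Phi(x_{k+1})-\Phi(x_k)\big)$$

converges.

Suppose that a limit point $x_*$ in the interior of $U$ is not the limit. For each small $\rho$, the sequence travels infinitely often from points tending to $x_*$ to the sphere of center $x_*$ and radius $\rho$, without leaving $U$. Along these trips, the steps and the net change of $\Phi$ tend to zero. Each small sphere thus contains a noncritical limit point in the fiber of $x_*$. This contradicts (G2).

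It remains to exclude convergence to a noncritical point of $\Sigma_r$, for $r\ge2$. By a countable covering, we may work in a small neighborhood $U$ of one such point $x_*$, from some index $k_0\ge1$ on. We stop the sequence as soon as $x_k\notin U$ or $t_k$ exceeds a small constant.

Let $q:=n-r$. Compose $\Phi$ with a linear map to obtain $z:\mathbb R^n\to\mathbb R^q$ such that $z'(x_*)$ has orthonormal rows. We modify $z$ outside a small ball, which contains $U$ and the points $\hat x_k$, so that $z''$ is bounded and $z'$ is everywhere close to $z'(x_*)$. Finally, let $\Sigma_2'$ be the set of points of $\Sigma_2$ at which the restriction of $\Phi$ to $\Sigma_2$ is not an immersion.

*Step 2: limits in $\Sigma_2'$ or in $\Sigma_r$ with $r\ge3$.* Let $Y$ be the image by $z$ of the part of this set that lies in $U$. Its Hausdorff dimension is at most $q-3$. For $r\ge3$, this follows from $n-r^2\le q-6$. For $\Sigma_2'$, we use the Sard–Federer theorem [11, 3.4.3]: a $C^\infty$ map sends the points where its rank is at most $j$ onto a set of dimension at most $j$. Here $j=n-5=q-3$.

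Represent the perturbations as $t_kg_k=\mathcal W(\vartheta_{k+1})-\mathcal W(\vartheta_k)$, where $\mathcal W$ is a Brownian motion, $\vartheta_{k_0}=0$, and $\vartheta_{k+1}=\vartheta_k+t_k^2$. On $[\vartheta_k,\vartheta_{k+1}]$, set

$$X(\vartheta):=z\big(\hat x_k+\mathcal W(\vartheta)-\mathcal W(\vartheta_k)\big)-\frac{\vartheta_{k+1}-\vartheta}{t_k^2}\big(z(\hat x_k)-z(x_k)\big).$$

Then $X$ is a continuous Itô process with $X(\vartheta_k)=z(x_k)$. Its covariance is close to $I_q$, and its drift is bounded by (4.15).

Let $\gamma:=q-\frac52$, which is positive if $Y\neq\emptyset$. Since $\gamma+2<q$, Itô's formula bounds the drift of $\|X-a\|^{-\gamma}$ by

$$-C_1\|X-a\|^{-\gamma-2}+C_2\|X-a\|^{-\gamma-1}\le C_3,$$

with positive constants independent of $a\in\mathbb R^q$. Given $X(0)$, the probability that $X$ enters the ball of center $a$ and radius $\rho$ before time $\vartheta$ is therefore at most

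$$\rho^\gamma\big(\|X(0)-a\|^{-\gamma}+C_3\vartheta\big).$$

Since $\gamma>q-3$, any part of $Y$ at positive distance from $X(0)$ can be covered by balls with $\sum_i\rho_i^\gamma$ arbitrarily small. Also $X(0)\notin Y$ almost surely, because $x_{k_0}$ has a density and $z$ is a submersion. As $\sum t_k^2<\infty$, the probability that $z(x_k)$ converges to a point of $Y$ is zero.

*Step 3: limits in $\Sigma_2\setminus\Sigma_2'$.* Near $x_*$, the set $\Sigma_2$ is the zero set of a Schur complement $S(x)\in\mathbb R^{2\times2}\simeq\mathbb R^4$ of $B(x)$. By (G1), $S$ is a submersion. Since $\sigma$ is the distance from $B$ to the matrices of corank at least two, (4.15) gives $S(x_k)=O(t_k)$.

As $x_*\notin\Sigma_2'$, the derivative $S'(x)$ is injective on the plane $\ker z'(x)$ for $x$ near $x_*$. We can therefore choose a smooth $2\times4$ matrix $H(x)$ such that $J:=HS'$ vanishes on $\ker z'$ and has orthonormal rows. Set $\zeta:=HS$. This map vanishes on $\Sigma_2$ and satisfies $\zeta'=J+O(\|S\|)$. We modify it away from $x_*$ in the same way as $z$.

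By (4.15), $J(x_k)d_k=O(\|z'(x_k)d_k\|)=O(t_k^2)$. Consequently

$$\frac{\zeta(x_{k+1})}{t_k}=a_k+J(x_k)g_k+O\big(t_k(1+\|g_k\|^2)\big),\qquad a_k:=\frac{\zeta(x_k)}{t_k},\quad\|a_k\|\le C_4.\tag{4.16}$$

Given $x_k$, the left-hand side has a uniformly bounded density. Indeed, as a function of $g_k$ on any plane parallel to the row space of $J(x_*)$, it is a diffeomorphism whose derivative is close to a fixed isometry.

Let $g$ be a standard Gaussian vector in $\mathbb R^2$. Averaging over circles gives

$$\mathbb E\log\|a+g\|=\mathbb E\log\max(\|a\|,\|g\|)\ge\log\|a\|+C_5\qquad\text{for }\|a\|\le C_4,$$

with $C_5>0$. Furthermore $\mathbb E\|a+g\|^{-\beta}=1-\beta\,\mathbb E\log\|a+g\|+O(\beta^2)$, uniformly in such $a$, while $\|a\|^{-\beta}\ge1-\beta\log\|a\|$. For some small $\beta>0$, we thus have

$$\mathbb E\|a+g\|^{-\beta}\le\|a\|^{-\beta}-\tfrac12\beta C_5 .$$

Because the density is bounded, the error term in (4.16) changes this expectation by an amount that tends to zero with $t_k$, uniformly. Hence the stopped sequence $\|\zeta(x_k)\|^{-\beta}$ is a nonnegative supermartingale, with an almost surely finite initial value. It is almost surely bounded, so that $x_k$ does not converge to a point of $\Sigma_2$ without being stopped. $\square$

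It is the second CG iteration, and not the perturbation alone, that produces this result.

**Proposition 4.4** *Let $x_*$ be as in Proposition 2.2, and suppose that $B$ is nonsingular almost everywhere. Fix $a>0$. Run the perturbed version with $s=1$ from a point $x_0$ such that $B(x_0)$ is nonsingular, $\|x_0-x_*\|=\rho$, and $\|A(x_*)(x_0-x_*)\|\ge a\rho$. As $\varepsilon$ and $\rho$ tend to zero, with probability $1-O(\varepsilon+\rho)$ the iterates stay near $x_*$ and have no critical limit point.*

PROOF. Take a smooth $\varphi$ with bounded Hessian that equals $\|c\|^2-\|c(x_*)\|^2$ near $x_*$ and is bounded away from zero outside each neighborhood of $x_*$. Modify $\theta$ away from $x_*$ so that it has bounded derivatives. Stop the sequence when it leaves a small ball $U$ centered at $x_*$.

Since $\|d\|^2\le2\Delta^*\le\|A^\top c\|^2/\tau^2$, the points $\hat x_k$ remain close to $x_*$, and (4.14) holds. Hence the probability of leaving $U$ is $O(\rho^2)$, and $\mathbb E\sum t_k^2=O(\varepsilon\rho^2)$. As $\|d_k\|^2=O(t_k^2/\varepsilon)$, we also have $\mathbb E\sum\|d_k\|^2=O(\rho^2)$.

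For $s=1$, one has $\theta'(x_k)d_k=0$. Thus $\theta(x_k)-\theta(x_0)$ is the sum of a martingale of variance $O(\varepsilon\rho^2)$ and of a remainder whose supremum has expectation $O(\rho^2)$. On the other hand, $\|\theta(x_0)-\theta(x_*)\|$ is at least a constant times $\rho$. By the inequalities of Doob and Markov, $x_*$ is a limit point with probability $O(\varepsilon+\rho)$. It is the only critical point in $U$. $\square$

## 5 Conclusion

The weakness of line-search SQP at singular Jacobians lies in its direction, and no choice of stepsizes removes it in general. The TR guarantee can nevertheless be recovered with the state and adjoint solvers of an OCP, by letting the CG iterations relax the linearized constraints. For generic constraints with $m>\sqrt n$, the proposed algorithm needs exactly $\lfloor\sqrt n\rfloor+1$ inner iterations to have this guarantee on all its bounded runs. For the perturbed feasibility iteration confined to a ball, it needs two.

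These results have some limitations. The lower bound of Theorem 4.1 concerns Algorithm RSQP, not every method that uses $s$ solves. We do not know whether two inner iterations suffice from almost every starting point without perturbation, nor whether Theorem 4.2 extends to a nonzero objective. Finally, the local speed of convergence and the effect of rounding errors when $B$ is nearly singular have not been studied, and no numerical experiment is reported.

## References

[1] O. Axelsson, G. Lindskog (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 499–523.

[2] F.H. Branin (1972). Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. *IBM Journal of Research and Development*, 16, 504–522.

[3] R.P. Brent (1972). On the Davidenko–Branin method for solving simultaneous nonlinear equations. *IBM Journal of Research and Development*, 16, 434–436.

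[4] J.V. Burke, S.-P. Han (1989). A robust sequential quadratic programming method. *Mathematical Programming*, 43, 277–303.

[5] R.H. Byrd, J.Ch. Gilbert, J. Nocedal (2000). A trust region method based on interior point techniques for nonlinear programming. *Mathematical Programming*, 89, 149–185.

[6] R.H. Byrd, M. Marazzi, J. Nocedal (2004). On the convergence of Newton iterations to non-stationary points. *Mathematical Programming*, 99, 127–148.

[7] T.F. Chan (1984). Deflation techniques and block-elimination algorithms for solving bordered singular systems. *SIAM Journal on Scientific and Statistical Computing*, 5, 121–134.

[8] L. Chauvier, A. Fuduli, J.Ch. Gilbert (2001). A truncated SQP algorithm for solving nonconvex equality constrained optimization problems. Rapport de recherche 4346, INRIA.

[9] F.E. Curtis, J. Nocedal, A. Wächter (2009). A matrix-free algorithm for equality constrained optimization problems with rank-deficient Jacobians. *SIAM Journal on Optimization*, 20, 1224–1249.

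[10] S.C. Eisenstat, H.F. Walker (1994). Globally convergent inexact Newton methods. *SIAM Journal on Optimization*, 4, 393–422.

[11] H. Federer (1969). *Geometric Measure Theory*. Springer.

[12] G.H. Golub, G. Meurant (2010). *Matrices, Moments and Quadrature with Applications*. Princeton University Press.

[13] M. Golubitsky, V. Guillemin (1973). *Stable Mappings and Their Singularities*. Springer.

[14] R. Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 698–712.

[15] B. Polyak, A. Tremba (2017). Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810.

[16] M.J.D. Powell (1970). A hybrid method for nonlinear equations. In P. Rabinowitz (editor), *Numerical Methods for Nonlinear Algebraic Equations*, pages 87–114. Gordon and Breach.

[17] M. Shub (1987). *Global Stability of Dynamical Systems*. Springer.

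[18] S. Smale (1976). A convergent process of price adjustment and global Newton methods. *Journal of Mathematical Economics*, 3, 107–120.

[19] A. Wächter, L.T. Biegler (2000). Failure of global convergence for a class of interior point methods for nonlinear programming. *Mathematical Programming*, 88(3).

[20] S.J. Wright (1998). Superlinear convergence of a stabilized SQP method to a degenerate solution. *Computational Optimization and Applications*, 11, 253–275.

[21] N. Yudin, A. Gasnikov (2026). Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.
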